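# A Merit Function for Monotone Variational Inequalities Whose Stationary Sequences Are All Minimizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an unconstrained, continuously differentiable merit function $\Theta$ for the variational inequality defined by a nonempty closed convex set $X\subset\mathbb R^n$ and a continuously differentiable map $F$. It uses one value of $F$ and has a closed form for complementarity problems. If $F$ is monotone on $\mathbb R^n$, then $\|\nabla\Theta\|\ge2\sqrt2\,\Theta$ everywhere. Hence every stationary sequence is minimizing, with no assumption of boundedness, regularity or solvability. Such a sequence either drives the natural residual to zero or certifies that no solution exists. If the data are also semialgebraic, the iterates of standard descent methods converge exactly when a solution exists. We also prove that the converse implication cannot be secured at the same time. When the recession cone of $X$ has dimension at least two, no continuously differentiable merit function that depends locally on $F$ makes the two kinds of sequences coincide for all smooth convex programs on $X$.

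**Keywords** Variational inequalities, complementarity problems, merit functions, stationary sequences, Łojasiewicz inequality.

**AMS Subject Classifications** 90C30, 90C33

## 1 Introduction

A merit function turns a variational inequality (VI) or a nonlinear complementarity problem (NCP) into a minimization problem. A descent method can be expected to make the gradient of this function small, but its value is what needs to be small. When the iterates have no accumulation point, information about stationary points does not connect the two. The difficulty is present even for convex functions, where it led Auslender and Crouzeix [3] to the notion of a well-behaved function; see also [8].

Fukushima and Pang [13] raised the question for the Fischer–Burmeister merit function [11] and the D-gap function [19, 23]. They proved that a stationary sequence is minimizing if the merit values and Jacobians are bounded along it and it satisfies an asymptotic regularity condition. These are conditions on the sequence, and monotonicity of the problem cannot replace them. For the one-dimensional NCP with $F\equiv1$, the sequence $x^k=k$ is stationary for both functions and minimizing for neither.

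Other work leaves this gap open. Stationary *points* of the Fischer–Burmeister merit function solve a monotone NCP [14]. For the D-gap function even this can fail, so methods for monotone problems change its parameters as they proceed [20, 5]. Error bounds and Kurdyka–Łojasiewicz inequalities for it require additional regularity [16, 17]. The Moreau–Yosida regularizations of [22] require, at each evaluation, the solution of an optimization problem involving $F$. A general account is given in [10]. To our knowledge, no smooth merit function computable from finitely many values of $F$ has been shown to be well behaved on all monotone problems.

In this paper we give such a function $\Theta$, for an arbitrary nonempty closed convex set. Our main result is that

$$\|\nabla\Theta(x)\|\ \ge\ 2\sqrt2\,\Theta(x)\qquad\text{for all }x\in\mathbb R^n,$$

whenever $F$ is continuously differentiable and monotone on $\mathbb R^n$. The constant does not depend on the map, the set or the dimension, and the VI need not have a solution. For solvable monotone problems with semialgebraic data, we obtain a global Łojasiewicz inequality and a global error bound, even if the solution set is unbounded.

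We also settle whether some local merit function could give the full equivalence studied in [13] on all monotone problems. The function $\Theta$ gives it when the solution set is nonempty and bounded. But if the recession cone of the feasible set has dimension at least two, every continuously differentiable local merit function fails on some smooth convex program. These results are structural, and we make no claim about numerical efficiency.

Section 2 defines $\Theta$ and computes its gradient. Section 3 proves the main inequality, Section 4 treats semialgebraic problems, and Section 5 treats descent methods. Section 6 contains the impossibility theorem and shows that monotonicity cannot be relaxed to the $P_0$ property.

We use the Euclidean norm, and $\nabla F(x)$ is the transposed Jacobian. For a closed convex set $X$, we write $\Pi(x)$ for the projection of $x$ onto $X$, $d(x)=\|x-\Pi(x)\|$, and $N(u)$ for the normal cone at $u\in X$. Thus $x-\Pi(x)\in N(\Pi(x))$.

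## 2 Definitions and Background

Let $\theta:\mathbb R^n\to\mathbb R_+$ be continuously differentiable. As in [13], we call $\{x^k\}$ *minimizing* if $\theta(x^k)\to\inf\theta$, and *stationary* if $\nabla\theta(x^k)\to0$.

Throughout, $X\subset\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. We translate coordinates so that $0\in X$. The VI $(X,F)$ asks for a point $x$ such that $(x,F(x))$ belongs to the closed set

$$\Gamma\equiv\{(x,y):\ x\in X,\ \ y^T(z-x)\ge0\ \text{ for all }z\in X\}.$$

Its solution set is denoted by $S$, and its natural residual is $r(x)\equiv\|x-\Pi(x-F(x))\|$. By *monotone* we mean monotone on all of $\mathbb R^n$, so that $b^T\nabla F(x)b\ge0$ for all $x$ and $b$.

Define

$$h(x,y)\equiv\sup_{z\in X,\ t\ge0}\ \big[\,y^T(x-z)+t\,d(x)\,\big]\,e^{-\|z\|^2-t^2} \tag{1}$$

and the *Gaussian gap function*

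$$\Theta(x)\equiv e^{\|x\|^2+\|F(x)\|^2}\,h(x,F(x))^2. \tag{2}$$

The bracket in (1) is that of Auslender's gap function [2], with a penalty term added. The regularized gap function [12] subtracts a quadratic from Auslender's bracket, and Nesterov's restricted merit function [18] confines $z$ to a ball. Here we use a multiplicative weight. The supremum reduces to a monotone equation in one variable.

**Proposition 1** *The function $h$ vanishes on $\Gamma$. For $(x,y)\notin\Gamma$, the equation*

$$2\lambda\,\big[\,y^T(x-\Pi(-\lambda y))+\lambda\,d(x)^2\,\big]=1 \tag{3}$$

*has a unique positive root $\lambda$, which depends continuously on $(x,y)$. Put*

$$u\equiv\Pi(-\lambda y),\qquad \eta\equiv\lambda(x-\Pi(x)),\qquad \rho\equiv\|u\|^2+\|\eta\|^2.$$

*Then $h(x,y)=e^{-\rho}/(2\lambda)$. Moreover, $h$ is continuously differentiable off $\Gamma$, with*

$$\nabla_x\log h=2\lambda(y+\eta),\qquad \nabla_y\log h=2\lambda(x-u). \tag{4}$$

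**Proof** On $\Gamma$ the bracket in (1) is nonpositive, and it vanishes at $z=x$.

Let $(x,y)\notin\Gamma$. For $\mu>0$ put $m(\mu)\equiv y^T(x-\Pi(-\mu y))+\mu d(x)^2$. This is continuous in $(x,y,\mu)$, and it is nondecreasing in $\mu$ because $\Pi$ is monotone. For all $z\in X$ and $t\ge0$,

$$2\mu\,[\,y^T(x-z)+t\,d(x)\,]-\|z\|^2-t^2\ \le\ K(x,y,\mu), \tag{5}$$

where $K$ is the value of the left side at its maximizer $(z,t)=(\Pi(-\mu y),\mu d(x))$:

$$\begin{aligned}K(x,y,\mu)&=2\mu\,m(\mu)-\|\Pi(-\mu y)\|^2-\mu^2d(x)^2\\ &=2\mu\,x^Ty+\mu^2\big(\|y\|^2+d(x)^2\big)-d(-\mu y)^2.\end{aligned}$$

Since $(x,y)\notin\Gamma$, the bracket in (5) is positive for some $(z,t)$. Dividing by $2\mu$ gives $\liminf_{\mu\to\infty}m(\mu)>0$. Thus $m(\mu)-1/(2\mu)$ is strictly increasing, negative near zero, and positive for large $\mu$. Together with joint continuity, this proves the assertions about $\lambda$.

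Let $L\equiv K-1-\log(2\mu)$. Apply the inequality $s\le e^{s-1}$ to $s=2\mu[y^T(x-z)+t\,d(x)]$ and use (5). This gives $h(x,y)\le e^{L(x,y,\mu)}$ for every $\mu>0$. At $\mu=\lambda$ we have $K=1-\rho$, so the bound is $e^{-\rho}/(2\lambda)$. This value is attained in (1) at $(z,t)=(u,\lambda d(x))$. Hence

$$\log h(x,y)=L(x,y,\lambda)=\min_{\mu>0}L(x,y,\mu).$$

The function $L$ is continuously differentiable, because $\nabla(d^2)(x)=2(x-\Pi(x))$. Write $\xi=(x,y)$, and let $\xi'$ be a nearby point with root $\lambda'$. Then

$$L(\xi',\lambda')-L(\xi,\lambda')\ \le\ \log h(\xi')-\log h(\xi)\ \le\ L(\xi',\lambda)-L(\xi,\lambda).$$

Since $\lambda'\to\lambda$ as $\xi'\to\xi$, both outer expressions equal $\nabla_\xi L(\xi,\lambda)^T(\xi'-\xi)+o(\|\xi'-\xi\|)$. Differentiating the second formula for $K$ yields (4). □

When $y=F(x)$ and $x\notin S$, we regard $\lambda,u,\eta,\rho$ as functions of $x$. On $S$ we set $\rho(x)\equiv0$.

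**Proposition 2** *The function $\Theta$ is nonnegative and continuously differentiable on $\mathbb R^n$, and its zero set is $S$. For $x\notin S$ and $y=F(x)$,*

$$\Theta(x)=\frac{e^{\|x\|^2+\|y\|^2-2\rho}}{4\lambda^2},\qquad \nabla\Theta(x)=2\Theta(x)\,[\,a+\nabla F(x)\,b\,], \tag{6}$$

*where*

$$a\equiv x+2\lambda(y+\eta),\qquad b\equiv y+2\lambda(x-u). \tag{7}$$

**Proof** By Proposition 1, it remains only to check that $h^2$ is continuously differentiable at points of $\Gamma$. On the ball $\|(x,y)\|\le R$, each function under the supremum in (1) has Lipschitz constant at most $(2R+\|z\|+t)e^{-\|z\|^2-t^2}\le2R+1$. So $h$ is locally Lipschitz. It follows that $h^2$ has gradient zero on $\Gamma$, and that $2h\nabla h$ tends to zero as a point of $\Gamma$ is approached. □

If $X$ is a cone, then (3) is a quadratic equation. With

$$A\equiv d(x)^2+\|\Pi(-F(x))\|^2,\qquad \kappa\equiv x^TF(x)+\sqrt{(x^TF(x))^2+2A},$$

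we obtain $\lambda=1/\kappa$ and

$$\Theta(x)=\tfrac14\,\kappa^2\exp\big(\|x\|^2+\|F(x)\|^2-2A/\kappa^2\big),\qquad x\notin S.$$

For the NCP, $A=\|\min(x,0)\|^2+\|\min(F(x),0)\|^2$.

We shall need the mountain pass theorem in its form without a compactness assumption; see [7].

**Theorem 1** *Let $\theta:\mathbb R^n\to\mathbb R$ be continuously differentiable, let $U$ be open, and let $z^0\in U$ and $z^1\notin\operatorname{cl}U$. If*

$$\max\{\theta(z^0),\theta(z^1)\}<m\le\inf_{\partial U}\theta,$$

*then $\theta$ has a stationary sequence along which it converges to a limit not less than $m$.*

The following consequence is a variant of the known fact that the Palais–Smale condition forces coercivity [7].

**Lemma 1** *Let $\theta:\mathbb R^n\to\mathbb R_+$ be continuously differentiable, with a nonempty bounded zero set. If every stationary sequence of $\theta$ is minimizing, then $\theta(x)\to\infty$ as $\|x\|\to\infty$.*

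**Proof** Let $U$ be an open ball containing the zero set, and let $m\equiv\min_{\partial U}\theta>0$. By Theorem 1, $\theta\ge m$ outside $U$. Hence $c\equiv\liminf_{\|x\|\to\infty}\theta(x)>0$.

Suppose that $c$ is finite. Choose $z^k$ with $\|z^k\|\to\infty$ and $\theta(z^k)\to c$, and let $x^k$ minimize $\theta(x)+\|x-z^k\|^2$. Then

$$\|x^k-z^k\|^2\le\theta(z^k)-\theta(x^k).$$

The right side is bounded, so $\|x^k\|\to\infty$ and $\liminf\theta(x^k)\ge c$. The same inequality now gives $\nabla\theta(x^k)=2(z^k-x^k)\to0$. Thus $\{x^k\}$ is stationary and not minimizing, a contradiction. □

## 3 The Monotone VI

The usual way to use monotonicity in a formula such as (6) is to multiply by $b^T$ and discard the Jacobian term [14]. To exclude stationary points, it is enough that $a^Tb>0$. For sequences we need a uniform lower bound on $a^Tb/\|b\|$. The weights in (1) and (2) are chosen to provide one.

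**Lemma 2** *For every $(x,y)\notin\Gamma$, the vectors in (7) satisfy $b\ne0$ and $a^Tb\ge\sqrt2\,\|b\|$.*

**Proof** Put $p\equiv\Pi(x)$ and $\zeta\equiv-y-u/\lambda$, so that $\eta\in N(p)$ and $\zeta\in N(u)$. Define

$$v\equiv x-u,\qquad w\equiv y+\eta,\qquad \bar v\equiv p-u,\qquad \bar w\equiv\eta-\zeta.$$

Since $p$, $u$ and $0$ belong to $X$,

$$\eta^T\bar v\ge0,\qquad \bar w^T\bar v\ge0,\qquad \zeta^Tu\ge0. \tag{8}$$

We have $\eta=\lambda(v-\bar v)$ and $u=\lambda(\bar w-w)$. Therefore

$$a=v+\lambda(w+\bar w),\qquad b=w+\lambda(v+\bar v),$$

and

$$a^Tb=v^Tw+\lambda\|v\|^2+\lambda\|w\|^2+\lambda v^T\bar v+\lambda w^T\bar w+\lambda^2(w+\bar w)^T(v+\bar v).$$

The last three terms can be rewritten as

$$\begin{aligned}
\lambda v^T\bar v&=\lambda\|\bar v\|^2+\eta^T\bar v,\\
\lambda w^T\bar w&=\lambda\|\bar w\|^2+\zeta^Tu-\eta^Tu,\\
\lambda^2(w+\bar w)^T(v+\bar v)&=2\lambda^2(v^Tw+\bar w^T\bar v)+\eta^Tu.
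\end{aligned}$$

The third identity uses $\lambda^2(w-\bar w)^T(v-\bar v)=-\eta^Tu$. The term $\eta^Tu$, whose sign is unknown, cancels in the sum. Furthermore, (3) and (8) give

$$v^Tw=y^T(x-u)+\lambda d(x)^2+\eta^T\bar v\ \ge\ \frac1{2\lambda}.$$

Using (8) again, we obtain

$$\begin{aligned}
a^Tb&\ge\frac{1+2\lambda^2}{2\lambda}+\lambda\big(\|w\|^2+\|v\|^2+\|\bar v\|^2\big)\\
&=\Big(\frac1{2\lambda}+\lambda\|w\|^2\Big)+\lambda\Big(\frac12+\|v\|^2\Big)+\lambda\Big(\frac12+\|\bar v\|^2\Big)\\
&\ge\sqrt2\,\big(\|w\|+\lambda\|v\|+\lambda\|\bar v\|\big)\ \ge\ \sqrt2\,\|b\|.
\end{aligned}$$

The first line also shows that $a^Tb>0$, so $b\ne0$. □

**Theorem 2** *Let $X\subset\mathbb R^n$ be closed and convex with $0\in X$, and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and monotone. Then*

$$\|\nabla\Theta(x)\|\ge2\sqrt2\,\Theta(x)\qquad\text{for all }x\in\mathbb R^n. \tag{9}$$

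*Consequently $\inf\Theta=0$, and every stationary sequence of $\Theta$ is minimizing.*

**Proof** The inequality is trivial on $S$. For $x\notin S$, formula (6), monotonicity and Lemma 2 give

$$\|b\|\,\|\nabla\Theta(x)\|\ \ge\ 2\Theta(x)\,[\,a^Tb+b^T\nabla F(x)b\,]\ \ge\ 2\sqrt2\,\Theta(x)\,\|b\|.$$

Since $b\ne0$, (9) follows. Thus $\Theta$ tends to zero along every stationary sequence. Such sequences exist: take a minimizer of $\Theta(x)+k^{-1}\sqrt{1+\|x\|^2}$ for each $k$. □

Equality holds in (9) for $X=\mathbb R$, $F\equiv1$ and $x=0$. The theorem says that the gradient of $\log\Theta$ is bounded away from zero off $S$. In this respect $\log\Theta$ resembles the potential functions of interior point methods [21].

Because $\inf\Theta=0$ even when $S$ is empty, we must explain what a minimizing sequence says about the VI. The answer is given by $\rho(x)$, which is computed together with $\Theta(x)$.

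**Proposition 3** *Under the assumptions of Theorem 2, every $x\in\mathbb R^n$ satisfies*

$$r(x)^2\le4\,e^{\rho(x)}\,e^{-(\|x\|^2+\|F(x)\|^2)/4}\sqrt{\Theta(x)} \tag{10}$$

*and*

$$\rho(x)\le1+\|x^*\|^2+\|F(x^*)\|^2\qquad\text{for all }x^*\in S. \tag{11}$$

**Proof** We may assume that $x\notin S$. Let $y=F(x)$ and $s=\|x\|^2+\|y\|^2$. Put $z=\Pi(x-y)$, $\nu=x-y-z\in N(z)$ and $t=\|\nu\|$. Since $\nu^T(\Pi(x)-z)\le0$ and $\nu^Tz\ge0$,

$$r(x)^2=(y+\nu)^T(x-z)\le y^T(x-z)+t\,d(x),\qquad \|z\|^2+t^2\le\|x-y\|^2\le2s.$$

Inequality (5) with $\mu=\lambda$ therefore gives $2\lambda\,r(x)^2\le1+2s$. By (6), $1/(2\lambda)=e^{\rho-s/2}\sqrt{\Theta(x)}$. Since $(1+2s)e^{-s/4}\le4$, we obtain (10).

Next let $y^*=F(x^*)$. By monotonicity,

$$0\le\lambda\,y^T(x-u)+\lambda\,y^T(u-x^*)-\lambda\,(y^*)^T(x-x^*).$$

The first term equals $\frac12-\|\eta\|^2$ by (3). The second is at most $u^T(x^*-u)$, because $-\lambda y-u\in N(u)$. The last, including its sign, is at most $-\eta^Ty^*$, because $(y^*)^T(\Pi(x)-x^*)\ge0$. Hence

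$$\rho\le\tfrac12+u^Tx^*-\eta^Ty^*\le\tfrac12\big(1+\rho+\|x^*\|^2+\|y^*\|^2\big),$$

which gives (11). □

**Theorem 3** *Under the assumptions of Theorem 2, let $\{x^k\}$ be a minimizing sequence of $\Theta$, for instance a stationary one.*

*(i) If $\{\rho(x^k)\}$ is unbounded, then $S$ is empty. If it is bounded, as it must be when $S\ne\emptyset$, then $e^{\|x^k\|^2/8}\,r(x^k)\to0$.*

*(ii) For every $z\in X$, $\limsup_k F(x^k)^T(x^k-z)\le0$. If $F=\nabla f$, then $\limsup_k f(x^k)\le\inf_Xf$.*

*(iii) If $S$ is nonempty and bounded, then $\{x^k\}$ is bounded and stationary.*

**Proof** Statement (i) follows from Proposition 3.

Taking $t=0$ in (1) gives $F(x)^T(x-z)\le e^{\|z\|^2}\sqrt{\Theta(x)}$. If $F=\nabla f$, then $f$ is convex and $f(x)-f(z)\le F(x)^T(x-z)$. This proves (ii).

In (iii), the sequence is bounded by Theorem 2 and Lemma 1. Its accumulation points are global minimizers of $\Theta$, so $\nabla\Theta(x^k)\to0$ by continuity. □

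For $X=\mathbb R^n$ and $F=\nabla f$, statement (ii) shows that every stationary sequence of $\Theta$ minimizes $f$, whether or not the infimum is attained. Stationary sequences of the convex function $f$ itself need not do so [3].

## 4 The Semialgebraic VI

We now assume that $X$ and the graph of $F$ are semialgebraic. This covers polynomial maps on polyhedra, second-order cones and cones of positive semidefinite matrices. The function $\Theta$ need not be semialgebraic, but (3) and (6) show that $\nabla\log\Theta$ is.

Besides the curve selection lemma, we use two facts from [6, Section 2.6].

- A continuous semialgebraic function on $\mathbb R^n$ is bounded in absolute value by $C(1+\|x\|^2)^q$ for some $C$ and $q$.
- If $\alpha,\beta:\mathbb R^n\to\mathbb R_+$ are continuous and semialgebraic and $\alpha^{-1}(0)\subset\beta^{-1}(0)$, then $\beta(x)^\ell\le C(1+\|x\|^2)^q\alpha(x)$ for all $x$, for some $C$, $q$ and integer $\ell\ge1$.

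**Theorem 4** *In addition to the assumptions of Theorem 2, let $X$ and $F$ be semialgebraic.*

*(i) If $S\ne\emptyset$, there exist $c>0$ and $\gamma\in(0,\frac12]$ such that, for all $x\in\mathbb R^n$,*

$$\|\nabla\Theta(x)\|\ge c\,\Theta(x)^{1-\gamma}\qquad\text{and}\qquad c\operatorname{dist}(x,S)\le\Theta(x)^\gamma. \tag{12}$$

*In particular, $\operatorname{dist}(x^k,S)\to0$ for every stationary sequence.*

*(ii) If $S=\emptyset$, then $\rho(x^k)\to\infty$ for every minimizing sequence.*

**Proof** Off $S$, put $g\equiv a+\nabla F\,b=\frac12\nabla\log\Theta$. The functions $\lambda$ and $g$ are continuous there, and they are semialgebraic by the Tarski–Seidenberg theorem. By (9), $\|g\|\ge\sqrt2$.

To prove (i), define $\alpha\equiv1/\lambda$ and $\beta\equiv1/\|g\|$ off $S$, and $\alpha\equiv\beta\equiv0$ on $S$. By (11), $\rho$ is bounded on $\mathbb R^n$. Hence (6) gives

$$\alpha(x)\le C_1\,e^{-\|x\|^2/2}\sqrt{\Theta(x)}. \tag{13}$$

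In particular, $\alpha$ is continuous.

We claim that $\beta$ is continuous too. Otherwise, for some $B$, the closure of the semialgebraic set $\{x\notin S:\|g(x)\|\le B\}$ contains a point $\bar x\in S$. Curve selection gives a continuous semialgebraic curve $x(s)$ with $x(0)=\bar x$ that lies in this set for $s>0$. On some interval $(0,s_0]$ its coordinates are continuously differentiable and monotone, so it has finite length there. Since

$$\Big|\frac{d}{ds}\log\Theta(x(s))\Big|\le2B\,\|x'(s)\|,$$

the function $\log\Theta(x(s))$ stays bounded as $s\downarrow0$. This contradicts $\Theta(\bar x)=0$.

Apply the second fact above to $\alpha$ and $\beta+\operatorname{dist}(\cdot,S)$. The Gaussian factor in (13) absorbs the polynomial factor, so

$$\big(\beta(x)+\operatorname{dist}(x,S)\big)^\ell\le C_2\sqrt{\Theta(x)}\qquad\text{for all }x.$$

Since $\|\nabla\Theta\|=2\Theta/\beta$ off $S$, we obtain (12) with $\gamma=1/(2\ell)$.

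In case (ii), $\lambda$ is continuous and semialgebraic on all of $\mathbb R^n$, so it grows at most polynomially. By (6), $e^{2\rho}\Theta\ge e^{\|x\|^2}/(4\lambda^2)$ is then bounded away from zero. Thus $\Theta(x^k)\to0$ forces $\rho(x^k)\to\infty$. □

## 5 Descent Methods

Consider an infinite sequence $\{x^k\}$ of points outside $S$ with the following two properties.

**(D1)** For some $\sigma>0$ and all $k$, $\ \Theta(x^{k+1})\le\Theta(x^k)-\sigma\|\nabla\Theta(x^k)\|\,\|x^{k+1}-x^k\|$.

**(D2)** If the whole sequence converges, its limit is a stationary point of $\Theta$.

For example, both hold for the Armijo rule with directions $-H_k\nabla\Theta(x^k)$, where the $H_k$ are symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$. Property (D1) is then immediate, and (D2) follows from [4, Proposition 1.2.1]. No Lipschitz condition is needed. Condition (D1) and the finite length argument in part (ii) below are taken from Absil, Mahony and Andrews [1].

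**Theorem 5** *Under the assumptions of Theorem 2, let $\{x^k\}$ satisfy (D1) and (D2).*

*(i) The sequence is minimizing, so Theorem 3 applies to it. If $S=\emptyset$, then $\|x^k\|\to\infty$.*

*(ii) If $X$ and $F$ are semialgebraic and $S\ne\emptyset$, then $\{x^k\}$ converges to a solution.*

**Proof** Let $s_k\equiv\|x^{k+1}-x^k\|$. By (D1) and (9),

$$\Theta(x^k)\le\Theta(x^0)\exp\Big(-2\sqrt2\,\sigma\sum_{j<k}s_j\Big).$$

If $\sum s_j=\infty$, then $\Theta(x^k)\to0$. Otherwise the sequence converges, and its limit is a zero of $\Theta$ by (D2) and (9). In either case the sequence is minimizing and all its accumulation points lie in $S$. This proves (i).

For (ii), the concavity of $t\mapsto t^\gamma$, (D1) and (12) give

$$\Theta(x^k)^\gamma-\Theta(x^{k+1})^\gamma\ \ge\ \gamma\,\Theta(x^k)^{\gamma-1}\big(\Theta(x^k)-\Theta(x^{k+1})\big)\ \ge\ \gamma\sigma c\,s_k.$$

Hence $\sum s_k<\infty$, and the limit lies in $S$ by (i). □

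## 6 Two Obstructions

By Theorems 2 and 3, minimizing and stationary sequences of $\Theta$ coincide for monotone problems with a nonempty bounded solution set. One may ask for a merit function that achieves this for every solvable monotone problem. The function $\operatorname{dist}(x,S)^2$ does, but it requires knowledge of $S$. We show that local information about $F$ is not enough.

Let $\mathcal F$ be the class of gradients $F$ of $C^\infty$ convex functions on $\mathbb R^n$ such that $F$ and each of its derivatives are bounded, and the VI $(X,F)$ has a solution.

**Definition 1** *A local merit rule assigns to each $F\in\mathcal F$ a continuously differentiable function $\theta_F:\mathbb R^n\to\mathbb R_+$ such that*

*(a) the zeros of $\theta_F$ are the solutions of the VI $(X,F)$, and*

*(b) $\theta_F(x)=\theta_G(x)$ whenever $F$ and $G$ agree in a neighborhood of $x$.*

The Fischer–Burmeister, D-gap and Gaussian gap functions are of this type. The definition also permits dependence on derivatives of $F$ of every order.

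**Theorem 6** *Suppose that the recession cone of $X$ has dimension at least two. For every local merit rule there exists $F\in\mathcal F$ such that $\theta_F$ has either a stationary sequence that is not minimizing, or a minimizing sequence with $\|\nabla\theta_F(x^k)\|\to\infty$.*

**Proof** Assume that stationary sequences of $\theta_F$ are minimizing for all $F\in\mathcal F$. We construct a map with the second property.

There exist orthonormal vectors $e^1,e^2$ and an angle $\phi_1\in(0,\pi/2)$ such that $\cos\phi\,e^1+\sin\phi\,e^2$ is a recession direction of $X$ for all $\phi\in[0,\phi_1]$. For $k\ge1$ put $\phi_k\equiv\phi_1/k$ and

$$\omega^k\equiv\cos\phi_k\,e^1+\sin\phi_k\,e^2,\qquad \nu^k\equiv\frac{-\sin\phi_{k+1}\,e^1+\cos\phi_{k+1}\,e^2}{\sin(\phi_k-\phi_{k+1})},\qquad \varepsilon_k\equiv(2k\|\nu^k\|)^{-k}.$$

Then

$$\|\nu^k\|\ge1,\qquad(\nu^k)^T\omega^k=1,\qquad(\nu^j)^T\omega^k\le0\quad\text{for }j<k. \tag{14}$$

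We first define auxiliary problems. Let $f_k$ be the convolution of $\varepsilon_k\max\{(\nu^k)^Tx,\ \|x\|/2\}$ with a $C^\infty$ probability density supported in the unit ball. This function is convex and coercive, and its derivatives of each positive order are bounded. So $G^k\equiv\nabla f_k$ belongs to $\mathcal F$, and its VI has a bounded solution set. By Lemma 1, $\theta_{G^k}(R\omega^k)\to\infty$ as $R\to\infty$. Also, for large $R$ the linear term attains the maximum throughout the ball of radius two about $R\omega^k$. Hence $G^k\equiv\varepsilon_k\nu^k$ near $R\omega^k$.

Starting from $R_0=0$, we can therefore choose $R_k>\|\nu^k\|(R_{k-1}+3)$ so large that the point $q^k\equiv(R_k+2/k)\,\omega^k$ satisfies

$$\theta_{G^k}(q^k)\ge1\qquad\text{and}\qquad G^k\equiv\varepsilon_k\nu^k\ \text{ near }q^k. \tag{15}$$

Next we combine these problems into one. Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

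$$F(x)\equiv\sum_{j\ge1}\varepsilon_j\,\chi\Big(j\big[(\nu^j)^Tx-R_j\big]\Big)\,\nu^j.$$

The terms with $j>k$ vanish on the ball $\|x\|\le R_k+3$, by the choice of $R_j$. Thus the sum is locally finite, and $F$ is the gradient of a $C^\infty$ convex function. For each $m\ge0$, the derivatives of order $m$ of the $j$-th term are bounded by $C_m\varepsilon_j(j\|\nu^j\|)^{m+1}$, which is at most $C_m2^{-j}$ when $j>m$. So $F$ and each of its derivatives are bounded.

Let $p^k\equiv R_k\omega^k\in X$. By (14), the terms with $j<k$ also vanish near $p^k$ and $q^k$, so only the $k$-th term remains there. It follows that $F(p^k)=0$ and that $F\equiv\varepsilon_k\nu^k$ near $q^k$. Hence $F\in\mathcal F$, and Definition 1 and (15) give

$$\theta_F(p^k)=0,\qquad\theta_F(q^k)\ge1,\qquad\|q^k-p^k\|=2/k.$$

Follow the segment from $p^k$ toward $q^k$ until $\theta_F$ first reaches $k^{-1/2}$. By the mean value theorem, this part of the segment contains a point $x^k$ with

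$$\theta_F(x^k)\le k^{-1/2}\qquad\text{and}\qquad\|\nabla\theta_F(x^k)\|\ge\tfrac12k^{1/2}.$$

This is the required sequence. □

The theorem applies to $X=\mathbb R^n$ and $X=\mathbb R^n_+$ for $n\ge2$. On the class $\mathcal F$, minimizing sequences of the Fischer–Burmeister and D-gap functions are stationary [13, Theorems 2(ii) and 3(ii)], and stationary sequences of $\Theta$ are minimizing. Each implication is thus attainable, but on these sets no local rule has both.

The auxiliary problems also explain the growing factor in (2). A local rule whose stationary sequences are always minimizing is unbounded on $X$ for the bounded map $G^k$. Since the natural residual is at most $\|G^k(x)\|$ on $X$, such a rule cannot be majorized by a nondecreasing function of that residual.

The second obstruction concerns $P_0$ problems. For these, stationary points of the Fischer–Burmeister merit function are still solutions [10]. However, their solution sets can be disconnected [15], and this affects every merit function, local or not. The use of mountain passes in this setting goes back to Facchinei [9].

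**Proposition 4** *Consider the NCP with the affine $P_0$ function*

$$F(x)=(0,\ x_1,\ x_1+x_2-1)^T,\qquad x\in\mathbb R^3.$$

*Let $\theta:\mathbb R^3\to\mathbb R_+$ be continuously differentiable and vanish on $S$. If $r(x^k)\to0$ for every minimizing sequence of $\theta$, then $\theta$ has a stationary sequence that is not minimizing.*

**Proof** The Jacobian is strictly triangular, so $F$ is a $P_0$ function. The points $(1,0,0)$ and $(0,1,0)$ are solutions on opposite sides of the plane $x_1=x_2$. At a point with $x_1=x_2=s$, the second component of $\min(x,F(x))$ equals $s$, and the third is at most $2s-1$. Hence $r\ge\max\{s,1-2s\}\ge1/3$ on the plane. By the hypothesis, the infimum of $\theta$ on the plane is positive. Theorem 1 with $U=\{x:x_1>x_2\}$ completes the proof. □

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM Journal on Optimization 16 (2005), pp. 531–547.

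[2] A. Auslender, *Optimisation: Méthodes Numériques*, Masson, Paris, 1976.

[3] A. Auslender and J.-P. Crouzeix, *Well behaved asymptotical convex functions*, in Analyse non linéaire, Gauthier-Villars, Paris, 1989, pp. 101–122.

[4] D.P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, 1999.

[5] G. Bigi and M. Passacantando, *D-gap functions and descent techniques for solving equilibrium problems*, Journal of Global Optimization 62 (2015), pp. 183–203.

[6] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[7] H. Brezis and L. Nirenberg, *Remarks on finding critical points*, Communications on Pure and Applied Mathematics 44 (1991), pp. 939–963.

[8] C.C. Chou, K.F. Ng and J.-S. Pang, *Minimizing and stationary sequences of constrained optimization problems*, SIAM Journal on Control and Optimization 36 (1998), pp. 1908–1936.

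[9] F. Facchinei, *Structural and stability properties of $P_0$ nonlinear complementarity problems*, Mathematics of Operations Research 23 (1998), pp. 735–745.

[10] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[11] A. Fischer, *A special Newton-type optimization method*, Optimization 24 (1992), pp. 269–284.

[12] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Mathematical Programming 53 (1992), pp. 99–110.

[13] M. Fukushima and J.-S. Pang, *Minimizing and stationary sequences of merit functions for complementarity problems and variational inequalities*, in M.C. Ferris and J.-S. Pang, eds., Complementarity and Variational Problems: State of the Art, SIAM, Philadelphia, 1997, pp. 91–104.

[14] C. Geiger and C. Kanzow, *On the resolution of monotone complementarity problems*, Computational Optimization and Applications 5 (1996), pp. 155–173.

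[15] C. Jones and M.S. Gowda, *On the connectedness of solution sets in linear complementarity problems*, Linear Algebra and its Applications 272 (1998), pp. 33–44.

[16] G. Li and K.F. Ng, *Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems*, SIAM Journal on Optimization 20 (2009), pp. 667–690.

[17] M.H. Li, K.W. Meng and X.Q. Yang, *Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems*, Journal of Global Optimization (2025), doi:10.1007/s10898-025-01558-6.

[18] Yu. Nesterov, *Dual extrapolation and its applications to solving variational inequalities and related problems*, Mathematical Programming 109 (2007), pp. 319–344.

[19] J.M. Peng, *Equivalence of variational inequality problems to unconstrained minimization*, Mathematical Programming 78 (1997), pp. 347–355.

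[20] M.V. Solodov and P. Tseng, *Some methods based on the D-gap function for solving monotone variational inequalities*, Computational Optimization and Applications 17 (2000), pp. 255–277.

[21] M.J. Todd and Y. Ye, *A centered projective algorithm for linear programming*, Mathematics of Operations Research 15 (1990), pp. 508–529.

[22] N. Yamashita and M. Fukushima, *Equivalent unconstrained minimization and global error bounds for variational inequality problems*, SIAM Journal on Control and Optimization 35 (1997), pp. 273–284.

[23] N. Yamashita, K. Taji and M. Fukushima, *Unconstrained optimization reformulations of variational inequality problems*, Journal of Optimization Theory and Applications 92 (1997), pp. 439–456.
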